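\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.7cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\W}{\mathcal W}
\newcommand{\G}{\mathcal G}
\newcommand{\K}{\mathcal K}
\newcommand{\one}{\mathbf 1}
\newcommand{\ch}{\R^N_{\downarrow}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spec}{spec}

\title{\bfseries\Large The Additive $\beta$-Laguerre Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
For a general Dyson index $\beta$, the sum of two spectra is defined by multiplying multivariate Bessel functions, and it is a long-standing conjecture that the result is a positive measure. We prove this when one summand is a $\beta$-Laguerre ensemble, for every $\beta>0$, every dimension and every real shape parameter in the Wallach set. For all other shapes positivity fails, whatever the second spectrum is. This gives a $\beta$-Laguerre process with stationary independent increments, its exact set of time steps, and an explicit transition density. We also prove positivity of multiplication by $\beta$-Jacobi and circular Jacobi ensembles, determine which shifts of the first multiplicity give a positive Sonine formula for Bessel functions of type $B$, and obtain an analogue for skew Macdonald polynomials. The conjecture for two arbitrary spectra is not settled here.
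\end{abstract}

\section{Introduction}

The Laguerre Unitary Process (LUP) of Ipsen~\cite{Ip} is the random walk on $N\times N$ Hermitian matrices with increments from the Laguerre Unitary Ensemble. Its eigenvalues form a Markov chain with a determinantal transition density. Every real time step longer than $1-1/N$ is allowed, yet for $N\geq2$ there is no continuous-time version. In this paper we construct the corresponding process for every Dyson index $\beta>0$ and find all of its admissible time steps. It is a multivariate gamma process, and it should not be confused with the diffusion usually called the $\beta$-Laguerre process.

For general $\beta$ there are no matrices to add, so addition has to be defined through a Fourier transform. Throughout, $\theta=\beta/2$, $\one=(1,\ldots,1)$ and $\ch=\{x_1\geq\cdots\geq x_N\}$. Let $P_\lambda$ be the monic Jack polynomials and $Q_\lambda$ the positive multiples of them for which
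\begin{equation}\label{cauchy}
\sum_\lambda P_\lambda(x)Q_\lambda(z)=\prod_{i,j}(1-x_iz_j)^{-\theta}.
\end{equation}
The multivariate Bessel function is
\begin{equation}\label{bessel}
B(x,z)=\sum_{\ell(\lambda)\leq N}\frac{P_\lambda(x)Q_\lambda(z)}{[N\theta]_\lambda},
\qquad [a]_\lambda=\prod_{i}\big(a-(i-1)\theta\big)_{\lambda_i},
\end{equation}
where $(a)_k=\Gamma(a+k)/\Gamma(a)$. For $\beta=1,2,4$ it is the Laplace transform of a uniformly rotated matrix with spectrum $x$. The $\beta$-sum of $x$ and $x'$ is therefore defined as the distribution whose Bessel transform is $B(x,z)B(x',z)$. It is conjectured that this distribution is always a probability measure~\cite{Ro03,GM}. The conjecture is a continuous relative of Stanley's conjecture on the structure constants of Jack polynomials~\cite{St}; see~\cite{BCG,RV26} for background.

For $\alpha>(N-1)\theta$, the $\beta$-Laguerre ensemble of shape $\alpha$ has density proportional to
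\[
\triangle(x)^{\beta}\prod_{i=1}^Nx_i^{\alpha-(N-1)\theta-1}e^{-x_i}\quad(x_i>0),
\qquad \triangle(x)=\prod_{i<j}|x_i-x_j|,
\]
and its Bessel transform is $\prod_i(1-z_i)^{-\alpha}$~\cite{BF97}. This suggests the following definition.

\begin{definition}
Let $x\in\ch$ and $\alpha\in\R$. A \emph{Laguerre step of shape $\alpha$ from $x$} is a probability measure $\mu$ on $\ch$ with finite moments such that, as power series in $z$,
\begin{equation}\label{step}
\int B(y,z)\,\mu(dy)=B(x,z)\prod_{i=1}^N(1-z_i)^{-\alpha}.
\end{equation}
\end{definition}

Our main result says exactly when such a step exists. Introduce the Wallach set
\[
\W_N=\{0,\theta,\ldots,(N-1)\theta\}\cup\big((N-1)\theta,\infty\big).
\]

\begin{theorem}\label{thm:main}
Let $\beta>0$ and $N\geq1$.
\begin{enumerate}
\item[(i)] If $\alpha\in\W_N$, there is a unique Laguerre step $p_\alpha(x,dy)$ from every $x\in\ch$. It satisfies~\eqref{step} for $\max_i|z_i|<1$, and these Markov kernels obey $p_\alpha p_{\alpha'}=p_{\alpha+\alpha'}$.
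\item[(ii)] If $\alpha\notin\W_N$, there is no Laguerre step of shape $\alpha$ from any $x\in\ch$.
\end{enumerate}
\end{theorem}

The proof gives a sampling algorithm. Put $\alpha_n=\alpha-(N-n)\theta$. Let $n_0=0$ if $\alpha>(N-1)\theta$, and $n_0=N-r$ if $\alpha=r\theta$ with an integer $0\leq r<N$. Start from $y^{(n_0)}=(x_1,\ldots,x_{n_0})$ and, for $n_0<n\leq N$, set
\begin{equation}\label{algorithm}
y^{(n)}=\spec\big(\diag(y^{(n-1)},x_n)+vv^T\big).
\end{equation}
At each level, $v_1^2,\ldots,v_n^2$ are new independent gamma variables of shapes $\theta,\ldots,\theta,\alpha_n$. We will show that $y^{(N)}$ has law $p_\alpha(x,\cdot)$.

\begin{definition}
Let $0\in\mathcal T\subseteq[0,\infty)$. The \emph{additive $\beta$-Laguerre process} $\{L(t)\}_{t\in\mathcal T}$ is the Markov process on $\ch$ with $L(0)=0$ that moves from time $s$ to time $t>s$ by a Laguerre step of shape $N\theta(t-s)$.
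\end{definition}

For $\beta=2$ and $\mathcal T=\{0,1,2,\ldots\}$ this is the eigenvalue process of the LUP. Theorem~\ref{thm:main} and Kolmogorov's extension theorem give the following.

\begin{corollary}
For every $\beta>0$, the process exists if and only if every positive difference of two elements of $\mathcal T$ either is a multiple of $1/N$ or exceeds $1-1/N$.
\end{corollary}

Let us compare with earlier work. The case $x=0$ of Theorem~\ref{thm:main} is the Dunkl analogue of Gindikin's theorem, studied by R\"osler~\cite{Ro20}. For $\beta=2$ the theorem amounts to the total positivity of order $N$ of $u_+^{\alpha-1}$, see~\cite{Ka,FKK}. For general $\beta$, $N$ and $x$, positivity was known to our knowledge only when $\alpha$ is a multiple of $\theta$. The step is then a composition of rank-one steps~\cite{FR,AN}; such sums, together with Gaussian summands, are studied in~\cite{KX}. Those transforms are positive in all dimensions at once. If $\alpha/\theta$ is not an integer, the transform stops being positive in large dimension, so the proof must use the value of $N$.

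For $\beta=1,2,4$, the recursion~\eqref{algorithm} is Bartlett's decomposition in an eigenbasis of the starting matrix. Recursions of this kind were used for $\beta$-Wishart ensembles with a covariance in~\cite{DEKV,Fo13}. Our proof rests on an operator relation of star--triangle type (compare~\cite{Is}), which is closely related to Rains' $q$-Saalsch\"utz sum and to his branching rule for the interpolation kernel~\cite{Ra05,Ra18}. What is new here is the positivity and its consequences.

Sections~\ref{sec:dual} and~\ref{sec:process} prove Theorem~\ref{thm:main} and compute the transition density. Section~\ref{sec:products} treats products with Jacobi and circular Jacobi ensembles. There we also answer, for all multiplicities, a question on Sonine formulas left open by R\"osler and Voit~\cite{RV21a,RV21b}. Section~\ref{sec:discrete} gives the Macdonald analogue and Section~\ref{sec:limit} the long-time limit. The rank-one case is known, but we include a proof in Appendix~\ref{app}.

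\section{Rank-one steps in dual variables}\label{sec:dual}

In this section we turn rank-one perturbations into differential operators and prove one relation between these operators. We first collect the facts that we use~\cite{Ma,Fo10,BF97}.

Jack polynomials have nonnegative coefficients, $P_{(1^k)}=e_k$, and $P_{\lambda+1^N}=e_NP_\lambda$ in $N$ variables. We have $B(x,z)=B(z,x)$ and
\begin{equation}\label{binomial}
B(x,z+s\one)=e^{s\sum_ix_i}B(x,z),\qquad
\prod_{i}(1-z_i)^{-a}=\sum_\lambda\frac{[a]_\lambda}{[N\theta]_\lambda}P_\lambda(\one)Q_\lambda(z).
\end{equation}
In particular, the series~\eqref{bessel} is dominated term by term by one with sum $\exp(\|z\|_\infty\|x\|_1)$.

The Dunkl operators of multiplicity $\theta$ are the commuting operators
\[
T^\theta_i=\frac\partial{\partial z_i}+\theta\sum_{l\neq i}\frac{1-s_{il}}{z_i-z_l},
\]
where $s_{il}$ exchanges two variables. For a symmetric polynomial $f$, the operator $f(T^\theta)$ acts on symmetric functions as a differential operator, and $f(T^\theta)B(x,\cdot)=f(x)B(x,\cdot)$. We need the differential form of Macdonald's Laplace transform identity~\cite{BF98,BR}: for all real $a$ and all $z_i>0$,
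\begin{equation}\label{laplace}
P_\lambda(T^\theta)\prod_iz_i^{-a}=(-1)^{|\lambda|}[a]_\lambda\,P_\lambda(1/z)\prod_iz_i^{-a}.
\end{equation}

A probability measure on $\ch$ with a finite exponential moment is determined by the integrals of symmetric polynomials. Indeed, these give all moments of its symmetrisation. The same holds for joint laws on products of such chambers.

Now take $m$ further variables $w=(w_1,\ldots,w_m)$. Let $T_j$ be the Dunkl operators in $w$ of the \emph{dual} multiplicity $1/\theta$, and let $\widetilde P_\kappa$ be the Jack polynomials of parameter $1/\theta$. Put
\[
D_u=\prod_{j=1}^m(w_j-u),\qquad D=D_0,\qquad
\Pi_0=\prod_{j=1}^mT_j,\qquad \Pi=\prod_{j=1}^m(1-\theta T_j).
\]
Functions of $w$ are considered where all $w_j$ are large and positive. By the dual Cauchy identity $\prod_{i,j}(1+x_iv_j)=\sum_\lambda P_\lambda(x)\widetilde P_{\lambda'}(v)$, for $x\in\R^N$ we have
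\begin{equation}\label{Phi}
\Phi_x:=\prod_{i=1}^ND_{x_i}=\sum_\lambda(-1)^{|\lambda|}P_\lambda(x)\,D^N\widetilde P_{\lambda'}(1/w).
\end{equation}
As $m$ varies, the coefficients of $\Phi_x$ span all symmetric polynomials in $x$. Hence it is enough to test a linear identity between operators on $\Phi_x$.

\begin{lemma}\label{lem:gamma}
Let $u_i$ be finitely many real numbers and $\gamma_i$ independent gamma variables of shapes $c_i>0$. Put $\xi(w)=\sum_i\gamma_i/(w-u_i)$ and $F=\prod_iD_{u_i}^{c_i/\theta}$. For every $J\subseteq\{1,\ldots,m\}$,
\[
\Big(\prod_{j\in J}\theta T_j\Big)F=F\;\E\prod_{j\in J}\xi(w_j).
\]
\end{lemma}

\begin{proof}
By symmetry we may take $J=\{1,\ldots,r\}$, and we use induction on $r$. Write $X=\prod_{j\leq r}\xi(w_j)$ and $w=w_{r+1}$. The function $F$ is symmetric, and $X$ does not depend on $w_{r+1},\ldots,w_m$. Therefore
\begin{align*}
\frac{\theta T_{r+1}(F\,\E X)}F
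&=\sum_i\frac{c_i\,\E X}{w-u_i}+\sum_{l\leq r}\E\bigg[\frac{\xi(w_l)-\xi(w)}{w-w_l}\prod_{j\leq r,\,j\neq l}\xi(w_j)\bigg]\\
&=\sum_i\frac1{w-u_i}\,\E\Big[c_iX+\gamma_i\frac{\partial X}{\partial\gamma_i}\Big].
\end{align*}
Integration by parts against the gamma density shows that the last expectation is $\E[\gamma_iX]$. The sum is thus $\E[\xi(w)X]$.
\end{proof}

\begin{lemma}\label{lem:star}
For every real $s$ and every partition $\kappa$ with at most $m$ parts,
\begin{equation}\label{cayley}
\Pi_0\big(D^s\widetilde P_\kappa(1/w)\big)=\prod_{j=1}^m\Big(s-\kappa_j+\frac{j-1}\theta\Big)\,D^{s-1}\widetilde P_\kappa(1/w).
\end{equation}
For every real $u$ and every integer $n\geq1$, we have on symmetric functions
\begin{equation}\label{star}
\Pi_0^{\,n}D_u=D_u^{1-n}\,\Pi_0\,D_u^{n}\,\Pi_0^{\,n-1},
\qquad
\Pi^{n}D_u=D_u^{1-n}\,\Pi\,D_u^{n}\,\Pi^{n-1}.
\end{equation}
\end{lemma}

\begin{proof}
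Use~\eqref{laplace} with multiplicity $1/\theta$ and $a=-s$, once for $\kappa$ and once for $\kappa+1^m$. Since $\widetilde P_{\kappa+1^m}(T)=\Pi_0\widetilde P_\kappa(T)$, comparing the two gives~\eqref{cayley} for generic $s$. The remaining $s$ follow by continuity.

By~\eqref{cayley}, the operators $D^{n-1}\Pi_0^{n-1}$ and $\Pi_0D$ are both diagonal on the functions $D^s\widetilde P_\kappa(1/w)$. The span of these functions contains all symmetric polynomials. Both operators are differential operators on symmetric functions, so they commute:
\[
D^{n-1}\Pi_0^{\,n}D=\Pi_0D^n\Pi_0^{\,n-1}.
\]
This is the first relation for $u=0$. General $u$ follows because the $T_j$ commute with simultaneous translation of the variables. The second relation follows by conjugation, since $1-\theta T_j=-\theta\,e^{\sum_lw_l/\theta}\,T_j\,e^{-\sum_lw_l/\theta}$.
\end{proof}

For $u\in\R^N$ and $c>0$, let $y=\spec(\diag(u)+vv^T)$, where the $\gamma_i=v_i^2$ are independent gamma variables of shapes $\theta,\ldots,\theta,c$. Define $\mathcal S_cf(u)=\E f(y)$ for symmetric polynomials $f$. We have
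\begin{equation}\label{secular}
\prod_l(w-y_l)=\big(1-\xi(w)\big)\prod_i(w-u_i).
\end{equation}
So $\mathcal S_cf$ is a polynomial in $u$ and $c$, symmetric in $u'=(u_1,\ldots,u_{N-1})$. Applying Lemma~\ref{lem:gamma} with $F=\Phi_{u'}D_{u_N}^{c/\theta}$ gives
\begin{equation}\label{Sdual}
\E\,\Phi_y=D_{u_N}^{1-c/\theta}\,\Pi\,D_{u_N}^{c/\theta}\,\Phi_{u'}.
\end{equation}

Finally, let $\G^N_\alpha$ be the linear operator on symmetric polynomials in $N$ variables defined coefficientwise by
\[
\G^N_\alpha B(\cdot,z)=\prod_i(1-z_i)^{-\alpha}\,B(\cdot,z).
\]
It does not increase degrees, its matrix entries are polynomials in $\alpha$, and $\G_\alpha^N\G^N_{\alpha'}=\G^N_{\alpha+\alpha'}$. We let $\G^0_\alpha$ be the identity. Condition~\eqref{step} says that $\int f\,d\mu=\G^N_\alpha f(x)$ for all symmetric polynomials $f$. The following is proved in Appendix~\ref{app}.

\begin{proposition}\label{prop:rankone}
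We have $\mathcal S_\theta=\G^N_\theta$.
\end{proposition}

\section{Construction and transition density}\label{sec:process}

We begin with the identity that lowers the dimension by one and the shape by $\theta$.

\begin{proposition}\label{prop:recursion}
For every $\alpha>0$, every symmetric polynomial $f$ and all $x'\in\R^{N-1}$, $u\in\R$,
\begin{equation}\label{recursion}
\G^N_\alpha f(x',u)=\G^{N-1}_{\alpha-\theta}\big[\mathcal S_\alpha f(\,\cdot\,,u)\big](x').
\end{equation}
\end{proposition}

\begin{proof}
Both sides are polynomials in $\alpha$. We may therefore assume that $\alpha=n\theta$ with an integer $n\geq1$, and that $f(x)=\Phi_x$. By Proposition~\ref{prop:rankone} and~\eqref{Sdual}, in any dimension the operator $\G_\theta$ acting on $x$ has the same effect on $\Phi_x$ as $\Pi$ acting on $w$. The left-hand side of~\eqref{recursion} is thus $\Pi^nD_u\Phi_{x'}$. By~\eqref{Sdual}, the right-hand side is
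\[
D_u^{1-n}\,\Pi\,D_u^n\,\big(\G^{N-1}_{(n-1)\theta}\Phi_{x'}\big)=D_u^{1-n}\,\Pi\,D_u^n\,\Pi^{n-1}\Phi_{x'}.
\]
These agree by~\eqref{star}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
For $\alpha\in\W_N$, all shapes used in~\eqref{algorithm} are positive. We claim that
\[
\E f(y^{(n)})=\G^n_{\alpha_n}f(x_1,\ldots,x_n)
\]
for $n_0\leq n\leq N$ and all symmetric polynomials $f$. For $n=n_0$ this holds because either $n_0=0$ or $\alpha_{n_0}=0$. The induction step is~\eqref{recursion}, since $\alpha_{n-1}=\alpha_n-\theta$. So the law of $y^{(N)}$ is a Laguerre step.

All coordinates of $y^{(N)}$ are at least $x_N$. Moreover, $\sum_i(y^{(N)}_i-x_i)$ is the sum of all the gamma variables used, and their shapes add up to $N\alpha$. Hence $\E\exp(s\|y^{(N)}\|_1)<\infty$ for $s<1$. This gives uniqueness, and it gives absolute convergence in~\eqref{step} for $\|z\|_\infty<1$. The output of the algorithm is continuous in $x$, so $p_\alpha$ is a Markov kernel. The composition rule follows from that of the $\G_\alpha^N$ and uniqueness.
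\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that $y$ is distributed as a Laguerre step of shape $\alpha\neq0$ from $x$. By~\eqref{binomial} we may translate so that $x_N=0$. Setting $z=s\one$ in~\eqref{step} shows that $\sum_i(y_i-x_i)$ has variance $N\alpha$. Thus $\alpha>0$. This sum has the moments, and hence the law, of a gamma variable of shape $N\alpha$.

Next let $d$ be an independent Dirichlet$(\theta,\ldots,\theta)$ vector. By~\eqref{cauchy} with one $z$-variable,
\[
B\big(y,(s,0,\ldots,0)\big)=\E_d\exp\Big(s\sum_id_iy_i\Big).
\]
So $\sum_id_iy_i$ has the moments, and hence the law, of $\sum_id_ix_i$ plus an independent gamma variable. In particular it is nonnegative. Since $d$ has full support in the simplex, $y_N\geq0$ almost surely. It follows that~\eqref{step} converges absolutely for $\|z\|_\infty<1$.

Replace $z$ by $s\one+(1-s)z$ with $0<s<1$. By~\eqref{binomial},
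\[
(1-s)^{N\alpha}\,\E\Big[e^{s\sum_i(y_i-x_i)}B\big(y,(1-s)z\big)\Big]=B\big(x,(1-s)z\big)\prod_i(1-z_i)^{-\alpha}.
\]
On the left, the coefficient of every $Q_\lambda(z)$ is nonnegative. Letting $s\to1$ and using~\eqref{binomial} again, we find $[\alpha]_\lambda\geq0$ whenever $\ell(\lambda)\leq N$. In particular,
\begin{equation}\label{wallach}
\alpha(\alpha-\theta)\cdots\big(\alpha-(k-1)\theta\big)\geq0,\qquad k=1,\ldots,N.
\end{equation}
These inequalities hold exactly when $\alpha\in\W_N$.
\end{proof}

The algorithm also gives the transition density. Write $y'\prec y$ if $y_1>y_1'>y_2>\cdots>y'_{n-1}>y_n$.

\begin{theorem}\label{thm:density}
Let $\alpha>(N-1)\theta$ and $x\in\ch$. Then $p_\alpha(x,dy)$ has the density
\begin{multline}\label{density}
\frac{\triangle(y)\,e^{-\sum_i(y_i-x_i)}}{\prod_{n=1}^N\Gamma(\alpha_n)\Gamma(\theta)^{n-1}}
\int\prod_{n=1}^N\bigg[\triangle(y^{(n-1)})^{2-2\theta}\prod_{i<n,\;l\leq n}\big|y^{(n)}_l-y^{(n-1)}_i\big|^{\theta-1}\\
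\times\frac{\prod_{l\leq n}(y^{(n)}_l-x_n)^{\alpha_n-1}}{\prod_{i<n}(y^{(n-1)}_i-x_n)^{\alpha_n+\theta-1}}\bigg]\prod_{n<N}dy^{(n)}.
\end{multline}
The integral is over $y^{(1)}\prec\cdots\prec y^{(N)}=y$ with $y^{(n)}_n>x_n$ for all $n$. The support of $p_\alpha(x,\cdot)$ is $\{y\in\ch: y_i\geq x_i\text{ for all }i\}$.
\end{theorem}

\begin{proof}
For $u_1>\cdots>u_n$, relation~\eqref{secular} is a bijection between $\gamma\in(0,\infty)^n$ and the $y$ with $y_1>u_1>\cdots>y_n>u_n$. Under it,
\[
\gamma_i=\frac{\prod_l|y_l-u_i|}{\prod_{j\neq i}|u_i-u_j|},\qquad\sum_i\gamma_i=\sum_i(y_i-u_i).
\]
By Cauchy's determinant, the Jacobian is $\triangle(y)/\triangle(u)$. If the shapes are $c_i$, then $y$ therefore has the Dixon--Anderson density (compare~\cite{FR})
\[
\frac{\triangle(y)\,e^{-\sum_i(y_i-u_i)}}{\prod_i\Gamma(c_i)}\prod_{i,l}|y_l-u_i|^{c_i-1}\prod_{i<j}|u_i-u_j|^{1-c_i-c_j}.
\]
In~\eqref{algorithm} we have $u=(y^{(n-1)},x_n)$. This vector is almost surely strictly decreasing, because $y^{(n-1)}_{n-1}>x_{n-1}\geq x_n$. Multiplying the $N$ densities gives~\eqref{density}.

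For $y$ with distinct coordinates, the domain of integration is nonempty only if $y_n>x_n$ for all $n$, since $y_n^{(n)}\leq y_n$. Conversely, under this condition we may choose each $y^{(n)}_i$ with $n<N$ just below $y_i$.
\end{proof}

For $\beta=2$, uniqueness shows that~\eqref{density} is the determinantal transition density of~\cite{Ip}, written for ordered eigenvalues.

\section{Jacobi and circular Jacobi products}\label{sec:products}

We now turn from sums to products. The $\beta$-product of a spectrum $x$ with a random spectrum $U$ is defined by the moments $P_\lambda(x)\,\E P_\lambda(U)/P_\lambda(\one)$, and it is again conjectured to be positive~\cite{GM}.

The $\beta$-Jacobi ensemble on $[0,1]^N$ has density proportional to
\[
\triangle(u)^\beta\prod_iu_i^{a-(N-1)\theta-1}(1-u_i)^{h-(N-1)\theta-1}.
\]
Kadell's integral gives $\E P_\lambda(U)/P_\lambda(\one)=[a]_\lambda/[a+h]_\lambda$, see~\cite[Chapter 12]{Fo10}. Products with $h$ a multiple of $\theta$ are studied in~\cite{Ah}.

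\begin{theorem}\label{thm:jacobi}
Let $a>(N-1)\theta$ and $h\in\W_N$. For every $x\in\ch$ there is a unique compactly supported probability measure $q_{a,h}(x,dy)$ on $\ch$ such that
\begin{equation}\label{jacobi}
\int P_\lambda(y)\,q_{a,h}(x,dy)=\frac{[a]_\lambda}{[a+h]_\lambda}P_\lambda(x)\qquad\text{for all }\lambda.
\end{equation}
If $x_N\geq0$, it is supported on $\{y_N\geq0\}$.

Conversely, suppose that $a$ and $a+h$ exceed $(N-1)\theta$, and that a probability measure on $\{y_N\geq0\}$ satisfies~\eqref{jacobi} for $x=\one$. Then $h\in\W_N$.
\end{theorem}

The circular Jacobi ensemble~\cite{BNR} has a complex parameter $\delta$ with $\oper\!\,\mathrm{Re}\,\delta>-1/2$. Its density on the torus is proportional to $\triangle(u)^\beta\prod_i(1-u_i)^{\bar\delta}(1-\bar u_i)^\delta$. Here one needs $P_\lambda$ for all integers $\lambda_1\geq\cdots\geq\lambda_N$, defined through $P_{\lambda+1^N}=e_NP_\lambda$. The normalised moments of the ensemble are~\cite[Chapter 12]{Fo10}
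\[
m_\lambda(\delta)=\prod_{i=1}^N\frac{\big(-\delta-(i-1)\theta\big)_{\lambda_i}}{\big(1+\bar\delta+(N-i)\theta\big)_{\lambda_i}},
\]
understood by continuity for real $\delta$.

\begin{theorem}\label{thm:circle}
Let $\mathrm{Re}\,\delta>-1/2$. For every $N$-point configuration $x$ on the unit circle, there is a random $N$-point configuration $y$ on the unit circle with $\E P_\lambda(y)=m_\lambda(\delta)P_\lambda(x)$ for all integers $\lambda_1\geq\cdots\geq\lambda_N$.
\end{theorem}

Both theorems come from one recursion. Let $d$ be a probability vector, put $v_i=\sqrt{d_i}$, and for complex $b$ set
\begin{equation}\label{multstep}
y=\spec\big((I-(1-b)vv^T)\diag(u)\big).
\end{equation}
Equivalently,
\begin{equation}\label{multsecular}
\prod_l(w-y_l)=\Big[b+(1-b)\sum_i\frac{d_iw}{w-u_i}\Big]\prod_i(w-u_i).
\end{equation}
A symmetric polynomial $f(y)$ is therefore a polynomial in $u$, $d$ and $b$. Define $\mathcal R_{a,h}f(u)$ by averaging $d$ over the Dirichlet$(\theta,\ldots,\theta,h)$ law and making the substitution
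\begin{equation}\label{bmoments}
b^k\longmapsto\frac{\big(a-(N-1)\theta\big)_k}{(a+h)_k}.
\end{equation}
Let $\K^N_{a,h}$ be the operator that multiplies $P_\lambda$ by $[a]_\lambda/[a+h]_\lambda$.

\begin{proposition}\label{prop:mult}
As rational functions of $a$ and $h$,
\begin{equation}\label{multrec}
\K^N_{a,h}f(x',u)=\K^{N-1}_{a,h-\theta}\big[\mathcal R_{a,h}f(\,\cdot\,,u)\big](x').
\end{equation}
\end{proposition}

\begin{proof}
It suffices to take $f(x)=\Phi_x$ and $h=n\theta$ with an integer $n\geq1$, and to assume that $s:=a/\theta-N+1>0$. Below, $\propto$ means equality up to a nonzero factor depending only on $a,n,m,N,\theta$.

By~\eqref{cayley}, the operator $D^{1-s}\Pi_0^nD^{s+n-1}$ multiplies the $\lambda$ term of~\eqref{Phi} by
\[
\prod_{r=1}^n\prod_{j=1}^m\frac{a+r\theta-\theta\lambda'_j+j-1}\theta
\;\propto\;\prod_{r=1}^n\frac{[a+(r-1)\theta]_\lambda}{[a+r\theta]_\lambda}=\frac{[a]_\lambda}{[a+h]_\lambda}.
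\]
Here we used that each ratio telescopes along the columns of $\lambda$. Together with~\eqref{star}, this shows that the left-hand side of~\eqref{multrec} is proportional to
\begin{equation}\label{factored}
D^{1-s}\Pi_0^nD_uD^{s+n-1}\Phi_{x'}
=\big(D^{1-s}D_u^{1-n}\Pi_0D_u^nD^s\big)\big(D^{-s}\Pi_0^{n-1}D^{s+n-1}\big)\Phi_{x'}.
\end{equation}
By the same computation in dimension $N-1$, the second bracket acts on $\Phi_{x'}$ as a multiple of $\K^{N-1}_{a,h-\theta}$.

For the first bracket, apply Lemma~\ref{lem:gamma} to the points $(0,y',u)$ with shapes $(s\theta,\theta,\ldots,\theta,n\theta)$. Let $\sigma$ be the sum of the gamma variables, and write the normalised weights as $b$ and $(1-b)d$. Then $\sigma$, $b$ and $d$ are independent, $d$ has the required Dirichlet law, and $b$ has the moments~\eqref{bmoments}. The square bracket in~\eqref{multsecular} equals $w\xi(w)/\sigma$. Hence
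\[
\mathcal R_{a,h}f(y',u)\propto D^{1-s}D_u^{1-n}\Pi_0D_u^nD^s\,\Phi_{y'}.
\]
Comparing with~\eqref{factored}, the two sides of~\eqref{multrec} are proportional. In both, the monomial $D^N$ has coefficient one, so they are equal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jacobi}]
Put $h_n=h-(N-n)\theta$ and choose $n_0$ as in~\eqref{algorithm}, with $h$ in place of $\alpha$. Start from $y^{(n_0)}=(x_1,\ldots,x_{n_0})$. For $n>n_0$, obtain $y^{(n)}$ from $u=(y^{(n-1)},x_n)$ by~\eqref{multstep}, with independent
\[
d\sim\text{Dirichlet}(\theta,\ldots,\theta,h_n),\qquad
b_n\sim\text{Beta}\big(a-(n-1)\theta,\;h_n+(n-1)\theta\big).
\]
The matrix $I-(1-b_n)vv^T$ is a positive contraction. So the spectra stay real and bounded by $\|x\|_\infty$, and they stay nonnegative if $x$ is. No denominator in~\eqref{multrec} vanishes for these parameters, and induction on $n$ gives~\eqref{jacobi}. Uniqueness follows from the compact support.

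For the converse, note that $y_1^k\leq P_{(k)}(y)$ and $P_{(k)}(\one)=(N\theta)_k/(\theta)_k$. Thus $\E y_1^k$ grows at most polynomially in $k$, and $y_1\leq1$ almost surely. By~\eqref{jacobi} for $\lambda=(1^j)$ and the Chu--Vandermonde sum,
\[
0\leq\binom Nk^{-1}\E\,e_k(\one-y)=\sum_{j=0}^k(-1)^j\binom kj\frac{(-a/\theta)_j}{(-(a+h)/\theta)_j}=\frac{[h]_{(1^k)}}{[a+h]_{(1^k)}}
\]
for $k\leq N$. The denominator is positive, so $h$ satisfies~\eqref{wallach}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:circle}]
Put $a=-\delta$ and $h=1+2\,\mathrm{Re}\,\delta+(N-1)\theta$, so that every $h_n$ is positive. Run the previous construction with $n_0=0$, but let $b_n$ be a point of the unit circle with density proportional to $(1-b)^{\bar\delta_n}(1-\bar b)^{\delta_n}$, where $\delta_n=\delta+(n-1)\theta$. The matrices in~\eqref{multstep} are now unitary, so the spectra stay on the circle. The classical Fourier coefficients of this density are
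\[
\E\,b_n^k=\frac{(-\delta_n)_k}{(1+\bar\delta_n)_k}=\frac{\big(a-(n-1)\theta\big)_k}{(a+h_n)_k},\qquad k\in\mathbb Z,
\]
in agreement with~\eqref{bmoments} at level $n$.

Assume first that $\delta$ is not real, so that no poles occur below. Write $\lambda=\kappa-(k^N)$ with a partition $\kappa$ and an integer $k\geq0$. Since $e_N(y)=e_N(x)\prod_nb_n$, we have
\[
P_\lambda(y)=e_N(x)^{-k}P_\kappa(y)\prod_nb_n^{-k}.
\]
Now use $(c)_{j-k}=(c)_{-k}(c-k)_j$. It shows that the factor $b_n^{-k}$ contributes the constant $\E b_n^{-k}$ and replaces $a$ by $a-k$ in~\eqref{bmoments}. Iterating~\eqref{multrec} with parameter $a-k$ gives
\[
\E P_\lambda(y)=\prod_{n=1}^N\frac{\big(a-(n-1)\theta\big)_{-k}}{(a+h_n)_{-k}}\cdot\frac{[a-k]_\kappa}{[a+h-k]_\kappa}\,P_\lambda(x)=m_\lambda(\delta)P_\lambda(x).
\]
The law of $y$ is weakly continuous in $\delta$, which covers real $\delta$.
\end{proof}

We give two applications of Theorem~\ref{thm:jacobi}. The first concerns the Bessel function of the root system $B_N$ with multiplicities $k_1\geq0$ and $k_2>0$. It is given by~\cite{BF97,RV21a}
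\begin{equation}\label{typeB}
J_{k_1,k_2}(\eta,z)=\sum_\lambda\frac{P_\lambda(\eta^2/2)\,Q_\lambda(z^2/2)}{[a]_\lambda[N\theta]_\lambda},\qquad\theta=k_2,\quad a=k_1+(N-1)k_2+\tfrac12,
\end{equation}
with squares taken coordinatewise. R\"osler and Voit asked when $J_{k_1+h,k_2}$ is a positive mixture of the functions $J_{k_1,k_2}$. They found a necessary condition on $h$ in~\cite{RV21a}. In~\cite{RV21b} they proved existence when $h$ is a nonnegative multiple of $k_2$, and when $k_2\in\{\frac12,1,2\}$ and $h>(N-1)k_2$.

\begin{corollary}
Let $k_1\geq0$, $k_1+h\geq0$ and $k_2>0$. The following are equivalent.
\begin{enumerate}
\item[(i)] For every $\eta\in\R^N$ there is a compactly supported probability measure $\nu_\eta$ on $\R^N$ with $J_{k_1+h,k_2}(\eta,z)=\int J_{k_1,k_2}(\zeta,z)\,\nu_\eta(d\zeta)$ for all $z$.
\item[(ii)] $h\in\{0,k_2,\ldots,(N-1)k_2\}\cup\big((N-1)k_2,\infty\big)$.
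\end{enumerate}
\end{corollary}

\begin{proof}
Compare coefficients of $Q_\lambda(z^2/2)$ in~\eqref{typeB}. The formula in (i) is then exactly~\eqref{jacobi}, with $x$ and $y$ the decreasing rearrangements of $\eta^2/2$ and $\zeta^2/2$.
\end{proof}

The second application extends the relation between gamma and beta variables: run backwards in time, our process is a Jacobi product process.

\begin{corollary}
Let $1-1/N<s<t$ be times in $\mathcal T$, and put $a=N\theta s$ and $h=N\theta(t-s)$. The conditional law of $L(s)$ given $L(t)=y$ is $q_{a,h}(y,\cdot)$.
\end{corollary}

\begin{proof}
By~\eqref{step}, and by~\eqref{laplace} in the variables $1-z_i$,
\begin{align*}
\E\big[P_\lambda(L(s))B(L(t),z)\big]&=\prod_i(1-z_i)^{-h}\;P_\lambda(T^\theta)\prod_i(1-z_i)^{-a}\\
&=[a]_\lambda\,P_\lambda\Big(\frac1{1-z}\Big)\prod_i(1-z_i)^{-a-h}.
\end{align*}
Replacing $L(s)$ by $L(t)$ only changes $[a]_\lambda$ into $[a+h]_\lambda$. Hence
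\[
\E\big[g(L(s))f(L(t))\big]=\E\big[\K^N_{a,h}g(L(t))\,f(L(t))\big]
\]
for all symmetric polynomials $f$ and $g$. These moments determine the joint law.
\end{proof}

\section{A discrete analogue}\label{sec:discrete}

The same descent in the dimension works for Macdonald polynomials, where it follows from a known summation. In this section only, $P_{\lambda/\mu}$ and $Q_{\lambda/\mu}$ denote skew Macdonald functions with $0<q,t<1$. They are positive multiples of each other~\cite[Chapter VI]{Ma}. Let $\rho_{A,B}$ be the specialisation $p_k\mapsto(A^k-B^k)/(1-t^k)$, and write $\rho_a=\rho_{1,a}$. In $N$ variables,
\begin{equation}\label{pieri}
P_\mu(z)\prod_{i=1}^N\frac{(az_i;q)_\infty}{(z_i;q)_\infty}=\sum_{\ell(\lambda)\leq N}Q_{\lambda/\mu}(\rho_a)P_\lambda(z).
\end{equation}

\begin{theorem}\label{thm:macdonald}
Let $a$ be real. We have $P_{\lambda/\mu}(\rho_a)\geq0$ for all $\lambda,\mu$ with at most $N$ parts if and only if $a\in\{1,t,\ldots,t^{N-1}\}$ or $a<t^{N-1}$.
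\end{theorem}

\begin{proof}
Necessity follows from $P_{(1^k)}(\rho_a)=\prod_{i=1}^k(t^{i-1}-a)/(1-t^i)$. If $a=t^r$, then $\rho_a$ is evaluation at $(1,t,\ldots,t^{r-1})$, and skew Macdonald polynomials are nonnegative at positive arguments.

For $a<t^{N-1}$ we use induction on $N$, the case $N=0$ being trivial. Multiplying~\eqref{pieri} by $z_1\cdots z_N$ shows that $Q_{\lambda/\mu}(\rho_a)$ is unchanged when a column of height $N$ is added to both partitions. So we may assume that $\mu_N=0$.

Put $\langle A\rangle_\lambda=\prod_{(i,j)\in\lambda}(1-Aq^{j-1}t^{1-i})$. Rains' $q$-Saalsch\"utz sum~\cite{Ra05} (see also~\cite{LW}) states that
\[
\sum_\nu\frac{\langle A\rangle_\nu}{\langle C\rangle_\nu}P_{\lambda/\nu}(\rho_{A,B})P_{\nu/\mu}(\rho_{B,C})
=\frac{\langle A\rangle_\mu\langle B\rangle_\lambda}{\langle B\rangle_\mu\langle C\rangle_\lambda}P_{\lambda/\mu}(\rho_{A,C}).
\]
Take $A=t^{N-1}$, $B=t^N$ and $C=at^{N-1}$. Then $\langle A\rangle_\nu$ vanishes if $\ell(\nu)=N$ and is positive if $\ell(\nu)<N$. By homogeneity,
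\[
P_{\lambda/\mu}(\rho_a)=\frac{\langle B\rangle_\mu\langle C\rangle_\lambda}{\langle A\rangle_\mu\langle B\rangle_\lambda}
\sum_{\ell(\nu)\leq N-1}t^{|\nu|-|\mu|}\,\frac{\langle A\rangle_\nu}{\langle C\rangle_\nu}\,P_{\lambda/\nu}(1)\,P_{\nu/\mu}(\rho_{a/t}).
\]
All brackets here are positive, since $a<1$. Since $a/t<t^{N-2}$, the last factor is nonnegative by the induction hypothesis.
\end{proof}

If $0<a<t^{N-1}$ is not a power of $t$, then $\rho_a$ is negative on some $P_{(1^k)}$ with $k>N$. It is therefore not among the Macdonald-positive specialisations classified by Matveev~\cite{Mat}. Putting $t=q^\theta$ and $a=q^\alpha$ and letting $q\to1$ gives the Jack case: for $\alpha\in\W_N$, the product $P_\mu(z)\prod_{i=1}^N(1-z_i)^{-\alpha}$ has a nonnegative expansion in Jack polynomials.

\section{Convergence to $\beta$-Dyson Brownian motion}\label{sec:limit}

It remains to extend the long-time limit of~\cite{Ip} to general $\beta$. Dyson Brownian motion is the diffusion on $\ch$ given by
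\[
dX_i=dW_i+\theta\sum_{j\neq i}\frac{dt}{X_i-X_j}.
\]
It is the radial Dunkl process of type $A$. It has Gaussian tails, and over a time $\tau$ its semigroup multiplies $B(\cdot,z)$ by $\exp(\tau\sum_iz_i^2/2)$~\cite{RV98}.

\begin{theorem}
Fix $\beta>0$, $N\geq1$ and $0<t_1<\cdots<t_n$. For large $\gamma$ the process exists on $\{0,\gamma t_1,\ldots,\gamma t_n\}$. As $\gamma\to\infty$,
\[
\bigg(\frac{L(\gamma t_k)-N\theta\gamma t_k\one}{\sqrt{N\theta\gamma}}\bigg)_{k=1,\ldots,n}\longrightarrow\big(X(t_k)\big)_{k=1,\ldots,n}
\]
in distribution, where $X(0)=0$.
\end{theorem}

\begin{proof}
Put $\sigma=\sqrt{N\theta\gamma}$. By~\eqref{binomial}, the transition operator of the rescaled process over a time $\tau$ multiplies $B(\cdot,z)$ by
\[
\prod_ie^{-\sigma\tau z_i}(1-z_i/\sigma)^{-\sigma^2\tau}.
\]
This tends coefficientwise to $\exp(\tau\sum_iz_i^2/2)$. So the transition operators converge on each finite-dimensional space of symmetric polynomials of bounded degree, and they preserve these spaces. By the Markov property, all joint symmetric moments converge to those of $X$. These moments determine the limit law.
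\end{proof}

\appendix
\section{Proof of the rank-one addition property}\label{app}

We prove Proposition~\ref{prop:rankone}. For $c>0$, call $x\mapsto\spec(\diag(x)+c\,vv^T)$ a step of strength $c$, where the $v_i^2$ are independent gamma variables of shape $\theta$. By Lemma~\ref{lem:gamma}, such a step acts on $\Phi_x$ as $\prod_j(1-c\theta T_j)$.

Start from $0$, where $\Phi_0=D^N$, and perform steps of strengths $c_1,\ldots,c_n$. Let $\mathcal E_c$ denote expectation with respect to the resulting spectrum $y$. The dual Cauchy identity gives
\[
\mathcal E_c\Phi_y=\prod_{l,j}(1-c_l\theta T_j)D^N=\sum_\lambda(-\theta)^{|\lambda|}P_\lambda(c)\,\widetilde P_{\lambda'}(T)D^N.
\]
Apply~\eqref{laplace} with multiplicity $1/\theta$ and $a=-N$. Its coefficient is
\[
(-1)^{|\lambda|}\prod_{(i,j)\in\lambda}\Big(-N+i-1-\frac{j-1}\theta\Big)=\theta^{-|\lambda|}[N\theta]_\lambda.
\]
Comparing with~\eqref{Phi} for large $m$, and then using~\eqref{cauchy}, we obtain
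\begin{equation}\label{wishart}
\mathcal E_cP_\lambda=[N\theta]_\lambda P_\lambda(c),\qquad
\mathcal E_cB(\cdot,z)=\prod_{i,l}(1-c_lz_i)^{-\theta}.
\end{equation}

Take $n=N$ and append one more step of strength one. The second formula in~\eqref{wishart} gives, as power series in $z$,
\[
\mathcal E_c\,\mathcal S_\theta B(\cdot,z)=\mathcal E_{(c,1)}B(\cdot,z)=\prod_i(1-z_i)^{-\theta}\,\mathcal E_cB(\cdot,z)=\mathcal E_c\,\G^N_\theta B(\cdot,z).
\]
Since $[N\theta]_\lambda>0$ for $\ell(\lambda)\leq N$, the first formula in~\eqref{wishart} shows that the functionals $\mathcal E_c$ with $c\in(0,\infty)^N$ separate symmetric polynomials. Hence $\mathcal S_\theta=\G^N_\theta$.\qed

\begin{thebibliography}{99}\small
\bibitem{Ah} A. Ahn, Fluctuations of $\beta$-Jacobi product processes, \emph{Probab. Theory Related Fields} 183 (2022).
\bibitem{AN} T. Assiotis and J. Najnudel, The boundary of the orbital beta process, \emph{Mosc. Math. J.} 21 (2021).
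\bibitem{BF97} T. H. Baker and P. J. Forrester, The Calogero--Sutherland model and generalized classical polynomials, \emph{Comm. Math. Phys.} 188 (1997).
\bibitem{BF98} T. H. Baker and P. J. Forrester, Nonsymmetric Jack polynomials and integral kernels, \emph{Duke Math. J.} 95 (1998).
\bibitem{BCG} F. Benaych-Georges, C. Cuenca and V. Gorin, Matrix addition and the Dunkl transform at high temperature, \emph{Comm. Math. Phys.} 394 (2022).
\bibitem{BNR} P. Bourgade, A. Nikeghbali and A. Rouault, Circular Jacobi ensembles and deformed Verblunsky coefficients, \emph{Int. Math. Res. Not.} (2009).
\bibitem{BR} D. Brennecken and M. R\"osler, The Dunkl--Laplace transform and Macdonald's hypergeometric series, \emph{Trans. Amer. Math. Soc.} 376 (2023).
\bibitem{DEKV} A. Dubbs, A. Edelman, P. Koev and P. Venkataramana, The beta-Wishart ensemble, \emph{J. Math. Phys.} 54 (2013).
\bibitem{Fo10} P. J. Forrester, \emph{Log-Gases and Random Matrices}, Princeton University Press, 2010.
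\bibitem{Fo13} P. J. Forrester, Probability densities and distributions for spiked and general variance Wishart $\beta$-ensembles, \emph{Random Matrices Theory Appl.} 2 (2013).
\bibitem{FR} P. J. Forrester and E. M. Rains, Interpretations of some parameter dependent generalizations of classical matrix ensembles, \emph{Probab. Theory Related Fields} 131 (2005).
\bibitem{FKK} Y.-P. F\"orster, M. Kieburg and H. K\"osters, Polynomial ensembles and P\'olya frequency functions, arXiv:1710.08794.
\bibitem{GM} V. Gorin and A. W. Marcus, Crystallization of random matrix orbits, \emph{Int. Math. Res. Not.} (2020).
\bibitem{Ip} J. R. Ipsen, The Laguerre Unitary Process, arXiv preprint, March 2019.
\bibitem{Is} A. P. Isaev, Multi-loop Feynman integrals and conformal quantum mechanics, \emph{Nuclear Phys. B} 662 (2003).
\bibitem{Ka} S. Karlin, \emph{Total Positivity}, Stanford University Press, 1968.
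\bibitem{KX} D. Keating and J. Xu, Edge universality of $\beta$-additions through Dunkl operators, arXiv preprint, 2024.
\bibitem{LW} A. Lascoux and S. O. Warnaar, Branching rules for symmetric Macdonald polynomials and $\mathfrak{sl}_n$ basic hypergeometric series, \emph{Adv. Appl. Math.} 46 (2011).
\bibitem{Ma} I. G. Macdonald, \emph{Symmetric Functions and Hall Polynomials}, 2nd ed., Oxford University Press, 1995.
\bibitem{Mat} K. Matveev, Macdonald-positive specializations of the algebra of symmetric functions: proof of the Kerov conjecture, \emph{Ann. of Math.} 189 (2019).
\bibitem{Ra05} E. M. Rains, $BC_n$-symmetric polynomials, \emph{Transform. Groups} 10 (2005).
\bibitem{Ra18} E. M. Rains, Multivariate quadratic transformations and the interpolation kernel, \emph{SIGMA} 14 (2018).
\bibitem{Ro03} M. R\"osler, A positive radial product formula for the Dunkl kernel, \emph{Trans. Amer. Math. Soc.} 355 (2003).
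\bibitem{Ro20} M. R\"osler, Riesz distributions and Laplace transform in the Dunkl setting of type A, \emph{J. Funct. Anal.} 278 (2020).
\bibitem{RV98} M. R\"osler and M. Voit, Markov processes related with Dunkl operators, \emph{Adv. Appl. Math.} 21 (1998).
\bibitem{RV21a} M. R\"osler and M. Voit, Sonine formulas and intertwining operators in Dunkl theory, \emph{Int. Math. Res. Not.} (2021).
\bibitem{RV21b} M. R\"osler and M. Voit, Positive intertwiners for Bessel functions of type B, \emph{Proc. Amer. Math. Soc.} 149 (2021).
\bibitem{RV26} M. R\"osler and M. Voit, Dunkl theory, convolution algebras, and related Markov processes, arXiv:2609.26394.
\bibitem{St} R. P. Stanley, Some combinatorial properties of Jack symmetric functions, \emph{Adv. Math.} 77 (1989).
\end{thebibliography}

\end{document}
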